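# Log-Linear Cores: A Shared-Index Approach to Generically Identifiable Nonnegative Tucker Decomposition at Large Rank or Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent anchors identify a nonnegative Tucker decomposition through its core, at the price of a low canonical polyadic (CP) rank. This paper identifies it through cores that have neither anchors nor a rank constraint. We model the $K\times\cdots\times K$ core as an entrywise product of positive tables, indexed by prescribed non-nested sets of modes. Consider almost any such core and any factor matrices of full column rank. We prove that a factor matrix is unique within the model, up to permutation, exactly when its latent index appears in at least two tables. The result requires $K\ge3$, and that either $K$ exceeds an absolute constant or the index shares tables with at least twelve others. It needs no conditional independence. In particular, for $K\ge 3$ and order $N\ge13$, or for large $K$ and $N\ge3$, removing only the $N$-way interaction from the core makes Tucker unique almost everywhere. This model keeps $K^N-(K-1)^N$ of the core's $K^N$ degrees of freedom.

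## 1. Introduction

The factors of a nonnegative Tucker decomposition are usually read as latent classes. That reading is justified only if the data determine them. In general they do not, since a change of basis in any mode can be absorbed by the core. Most remedies make the factor matrices sparse (Zhou et al., 2015; Agterberg & Zhang, 2025; Saha et al., 2025).

Hood & Schein (2026a) constrain the core instead, aiming to combine the identifiability of CP with the expressivity of Tucker. Their separable nnCANDELINC writes the core as a CP decomposition whose factor matrices contain *latent anchors*. Uniqueness then follows from Kruskal (1977) and separable matrix factorization. Under their rank bound, however, a core with $K^N$ entries has at most $N^2K^2/2$ free parameters. Their model is one of many nonnegative einsum factorizations (Hood & Schein, 2026b). This raises three questions: which einsum cores identify the factors, when anchors are needed, and how large an identifiable family can be.

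This paper answers these questions for einsum cores with no internal summation, which are the hierarchical log-linear models of Bishop et al. (1975). For cubical cores with $K\ge3$, and outside finitely many pairs of latent dimension and degree, the generic answer is a counting rule. An index in one table of the core can be rotated, and an index in two or more cannot. We also treat cores with internal sums, after multiplying them by pairwise tables and under a bound on their parameter count.

The closest earlier results concern latent graphical models. When the core is Markov on a tree, identifiability follows from conditional independence (Chang, 1996; Allman et al., 2009; Katiyar et al., 2020; Casanellas et al., 2021). Anandkumar & Valluvan (2013) treat locally tree-like graphs, and Bresler et al. (2008) show that unknown noise can destroy identifiability on three binary variables. Harshman & Lundy (1996) study PARATUCK2, in which the core is a product of three pairwise tables and one factor matrix is the identity. The largest models below have no conditional independence, and all their factor matrices are unknown.

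Our proof recovers the factors from the model's tangent space, the same object that determines the rank of the Fisher information. Deducing global uniqueness from generic tangent spaces is an established idea in rigidity theory (Connelly, 2005) and for CP (Chiantini & Ottaviani, 2012). The new step is to show that, in a shared mode, the tangent space singles out the latent classes.

## 2. Model and Main Result

**Notation.** A core $\mathcal G$ is a function of $z\in[K]^N$, and $z_f$ denotes the coordinates in $f\subseteq[N]$. Products and quotients of tensors are entrywise. A $K\times K$ matrix $x$ acts on mode $u$ by
$$(x\cdot_u\mathcal G)(z)=\sum_jx_{z_uj}\,\mathcal G(z^{u\to j}),$$
where $z^{u\to j}$ replaces $z_u$ by $j$.

**Tucker decomposition.** We consider
$$\widehat{\mathcal X}=[\![\mathcal G;A^{(1)},\dots,A^{(N)}]\!],\qquad A^{(n)}\in\mathbb R^{I_n\times K},\tag{1}$$
where each column of each $A^{(n)}$ is a probability vector.

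**Our representation.** Fix a family $\mathcal F$ of subsets of $[N]$, called *scopes*. They cover $[N]$, each has at least two elements, and none contains another. The core is
$$\mathcal G(z)=\prod_{f\in\mathcal F}\Psi^f(z_f),\qquad\Psi^f>0.\tag{2}$$
A *face* is a subset of a scope. Two modes are *neighbors* if they lie in a common scope. We write $\mathcal N_n$ for the neighbors of $n$ and call $d_n=|\mathcal N_n|$ its *degree*.

A mode is *shared* if it lies in at least two scopes, and *private* otherwise. Equivalently, $n$ is shared when $\mathcal N_n\cup\{n\}$ is not a face. This forces $d_n\ge2$.

**Unique factorizations.** We call $A^{(n)}$ *identified* if every $(\tilde\Psi,\tilde A)$ in the model (1)–(2) with the same $\widehat{\mathcal X}$ has $\tilde A^{(n)}=A^{(n)}\Pi$ for a permutation matrix $\Pi$. If all factor matrices have rank $K$ and are identified, then so is the core, and the decomposition is *unique up to permutation*.

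A property holds for *generic* $\Psi$ if it holds outside a proper algebraic subset of the complex tables with nonzero entries. It then holds almost everywhere (a.e.) among positive tables.

**The tangent space.** Let $L$ be the space of sums $\sum_fh_f(z_f)$. Perturbing the tables and the bases of the modes gives
$$T=\Big\{h\,\mathcal G+\sum_{u}x^{(u)}\cdot_u\mathcal G\ :\ h\in L,\ x^{(u)}\in\mathbb C^{K\times K}\Big\}.\tag{3}$$

Fix a shared mode $n$, and abbreviate $\mathcal N=\mathcal N_n$ and $d=d_n$. Let $\mathcal G_a$ be the slice $z_n=a$. Put $\mathcal G(\beta)=\sum_a\beta_a\mathcal G_a$ and $\mathcal S=\operatorname{span}(\mathcal G_1,\dots,\mathcal G_K)$. The tensor $\alpha\otimes R$ has slices $\alpha_aR$. We call $\alpha\in\mathbb C^K$ *mixed* if it has at least two nonzero entries.

Finally, let $\Lambda$ be the space of sums $\sum_{f\ni n}h_f(z_{f\setminus n})$, and let $m=\max_{f\ni n}|f|-1$. Then
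$$\dim\Lambda\ge\max(K^m,\,2K-1).\tag{4}$$

The first lemma shows that a competing decomposition places a large subspace inside $T$.

**Lemma 2.1.** *Let $\Psi$ be generic and let every $A^{(u)}$ have rank $K$. If $A^{(n)}$ is not identified, there are a mixed $\alpha$, a vector $\beta$, and an injective linear map $h\mapsto R_h$ on $\Lambda$ such that:*

i. *$\alpha\otimes R_h\in T$ for every $h$.*

ii. *If $h$ depends only on $z_w$, with $w\in\mathcal N$, then $R_h=y\cdot_w\mathcal G(\beta)$ for some matrix $y$.*

iii. *For each $\zeta\in[K]^{\mathcal N}$, the $h$ for which $R_h$ is supported on $\{z_{\mathcal N}=\zeta\}$ form a space of dimension at most one.*

The next two lemmas show that $T$ has no room for such a subspace.

**Lemma 2.2.** *Let $K\ge3$ and $d\ge12$. There are two modes $w\in\mathcal N$ with the following property for generic $\Psi$. For all $y$, all $\beta$ and all mixed $\alpha$, if $\alpha\otimes(y\cdot_w\mathcal G(\beta))\in T$, then $y\cdot_w\mathcal G(\beta)\in\mathcal S$.*

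**Lemma 2.3.** *There are absolute constants $C,K_1$ such that the following holds for $d\le11$, $K\ge K_1$ and generic $\Psi$. For every mixed $\alpha$, the space $\{R:\alpha\otimes R\in T\}$ has a subspace of codimension at most $K+CK^{m-1}$ that is supported on a single set $\{z_{\mathcal N}=\zeta\}$.*

Together they give the main result.

**Theorem 2.4.** *There is an absolute constant $K_0$ such that, for every $N$, every $\mathcal F$ and every $K\ge3$, the following hold.*

i. *Suppose $n$ is shared, and $d_n\ge12$ or $K\ge K_0$. Then for a.e. $\Psi$ and all factor matrices of rank $K$, the matrix $A^{(n)}$ is identified.*

ii. *If $n$ is private, then an $A^{(n)}$ of rank $K$ is never identified.*

Appendix A contains the proofs. Lemma 2.2 is algebraic, and rests on rescaling the slices of the core independently. For Lemma 2.3 we evaluate $T$ at tables of random complex phases, where its components are nearly orthogonal. Algebraic genericity carries the conclusion back to positive tables.

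**Remark 1.** The exceptional set in part i does not depend on the factor matrices, and the competing decomposition need not be generic. The constant $K_0$ does not depend on $N$ or on the sizes of the scopes. Our proof gives a very large value, which we have not optimized.

## 3. Consequences

We first describe the largest identifiable model. We then combine the theorem with anchors and with general einsum cores.

### 3.1. Expressivity and Fisher Information

Let $\mathcal F$ consist of all sets of $N-1$ modes. The cores (2) are then exactly the positive tensors whose logarithm has no $N$-way interaction. Every log-linear family other than the unconstrained one is contained in this one. For $N\ge3$, every mode is shared and has degree $N-1$.

**Corollary 3.1.** *Let $K\ge3$ and $N\ge13$, or let $K\ge K_0$ and $N\ge3$. Among Tucker decompositions whose core is positive with no $N$-way interaction, the decomposition is unique up to permutation for a.e. core and all factor matrices of rank $K$.*

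This family has dimension $K^N-(K-1)^N$, a fraction at least $1-e^{-N/K}$ of the dimension of all cores. For $K=3$ and $N=13$ the fraction exceeds $99\%$. This counts degrees of freedom and is not a bound on approximation error.

Some size condition is necessary. With $I_n=K$, the factor matrices add $NK(K-1)$ parameters. If $(K-1)^{N-1}<NK$, there are more parameters than entries, and uniqueness fails generically. This happens for $K=2$ at every order, and for $N=3$ with $K\le4$. So the hypothesis $K\ge3$ cannot be dropped, and $K_0\ge5$.

Uniqueness also settles the Fisher information. In the Poisson model it equals $J^\top\operatorname{diag}(1/\widehat{\mathcal X})J$, where $J$ is the Jacobian in nonredundant coordinates for $(\mathcal G,A)$. A generically rank-deficient $J$ would give continuous families of equivalent parameters, by the constant rank theorem. Hence the Fisher information is nonsingular a.e. whenever Theorem 2.4(i) applies to all modes.

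### 3.2. Latent Anchors and Internal Indices

Private modes need a further constraint, and the anchors of Hood & Schein (2026a) supply one. For a private mode $n\in f$, unfold $\Psi^f$ into a matrix with rows indexed by $z_n$. Call it *anchored* if its first $K$ columns form a diagonal matrix with positive diagonal and its remaining entries are positive.

**Corollary 3.2.** *Let $K\ge3$. Suppose each scope contains at most one private mode, and each shared mode has $d_n\ge12$ or $K\ge K_0$. In the model that anchors the table of every private mode, the decomposition is unique up to permutation for a.e. $\Psi$ and all factor matrices of rank $K$.*

The proof of Lemma 2.2 also tolerates an arbitrary additional factor in the core. Let $\mathcal H(\theta)$ be a tensor that is polynomial in $\theta\in\mathbb R^p_{>0}$ and has positive entries. Any nonnegative einsum qualifies, including CP, tensor trains and tensor rings.

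**Theorem 3.3.** *Suppose $K\ge3$ and $(K-1)^{N-4}>p+(N+1)K^2$. In the model with cores*
$$\mathcal G(z)=\mathcal H(\theta)(z)\prod_{u<v}\Psi^{uv}(z_u,z_v),\qquad\Psi^{uv}>0,$$
*the core and the factor matrices are unique up to permutation, for a.e. $(\theta,\Psi)$ and all factor matrices of rank $K$.*

For example, $\mathcal H$ may be an unanchored CP core with a number of components exponential in $N$. The theorem makes no claim about $\theta$ itself.

## 4. Conclusion

For generic cubical log-linear cores with $K\ge3$, and at large latent dimension or degree, sharing an index between two tables is necessary and sufficient to remove its rotational ambiguity. At high order, the resulting identifiable model keeps nearly all of Tucker's degrees of freedom, with no zeros in the core or the factors. The smallest $K_0$ and the case of unequal latent dimensions remain open. We also give no guarantee on conditioning or on efficient estimation.

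## A. Proofs.

We use four standard facts.

- **Generic smoothness** (Harris, 1992). A dominant morphism of irreducible complex varieties sends a generic point to a smooth point, and its differential there is surjective.
- **Chevalley's theorem** (Harris, 1992). A set defined by polynomial equations, Boolean operations and quantifiers over $\mathbb C$ is constructible. If it is Zariski dense in an irreducible variety, it contains a nonempty Zariski open set. The properties in Lemmas 2.2 and 2.3 are of this form, so it suffices to prove them on a Zariski dense set.
- **Random matrix norm** (Vershynin, 2018, Theorem 4.4.5). For an absolute constant $c$, a $K\times K$ matrix of independent uniform phases has operator norm at most $c\sqrt K$ with probability tending to one.
- **Matrix Hoeffding** (Tropp, 2012, Theorem 1.3, with Hermitian dilation). If $X_1,\dots,X_K$ are independent mean-zero $q\times q$ matrices of norm at most $b$, then $\Pr(\|K^{-1}\sum_kX_k\|\ge t)\le2q\,e^{-Kt^2/(8b^2)}$.

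The function $(x\cdot_u\mathcal G)/\mathcal G$ depends only on the coordinates of $u$ and its neighbors. Hence every element of $T$ has the form
$$(\varphi+\ell)\,\mathcal G+\sum_{u\in\mathcal N\cup\{n\}}x^{(u)}\cdot_u\mathcal G,\tag{5}$$
where $\varphi$ does not depend on $z_n$ and every slice $\ell_a$ lies in $\Lambda$.

### Proof of Lemma 2.1.

*Proof.* Let $Y$ be the Zariski closure of the tensors $[\![\mathcal G(\Psi);U^{(1)},\dots,U^{(N)}]\!]$ with $U^{(u)}\in GL_K(\mathbb C)$. At $U^{(u)}=I$, the image of the differential of this map is $T$. The map is equivariant under $GL_K(\mathbb C)^N$. So, by generic smoothness, $T$ is the tangent space of $Y$ at $\mathcal G$ for generic $\Psi$.

Generically, every unfolding of $\mathcal G$ has rank $K$. Indeed, each mode $u$ has a neighbor $v$. Multiplying $\mathcal G$ by a table $\psi(z_u,z_v)$ near the identity matrix makes a $K\times K$ minor nonzero.

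Let $(\tilde\Psi,\tilde A)$ give the same $\widehat{\mathcal X}$, with $\tilde A^{(n)}$ not a column permutation of $A^{(n)}$. Comparing column spaces of unfoldings gives $\tilde A^{(u)}=A^{(u)}U^{(u)}$ with $U^{(u)}$ invertible. Therefore $\mathcal G=[\![\tilde{\mathcal G};U^{(1)},\dots,U^{(N)}]\!]$. The columns of $U^{(n)}$ sum to one and $U^{(n)}$ is not a permutation matrix, so some column $\alpha=U^{(n)}e_k$ is mixed. Define
$$R_h=\Big(\bigotimes_{u\ne n}U^{(u)}\Big)(h\,\tilde{\mathcal G}_k).$$
This map is injective because $\tilde{\mathcal G}$ has no zero entry.

i. Write $h=\sum_{f\ni n}h_f$, and multiply each $\tilde\Psi^f$ with $f\ni n$ by $1+s\,\mathbf 1[z_n=k]h_f$. This gives a curve in $Y$ through $\mathcal G$ whose derivative at $s=0$ is $\alpha\otimes R_h$.

ii. Let $\beta$ be row $k$ of $(U^{(n)})^{-1}$, so that $R_1=\mathcal G(\beta)$ for the constant function $1$. Take $y=U^{(w)}\operatorname{diag}(h)(U^{(w)})^{-1}$.

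iii. For such $h$ we have $h\,\tilde{\mathcal G}_k=v\otimes r_h$, where $v=\bigotimes_{u\in\mathcal N}(U^{(u)})^{-1}e_{\zeta_u}$. Choose $z^\circ\in[K]^{\mathcal N}$ with $v(z^\circ)\neq0$. If $h(z^\circ)=0$, then $r_h=0$ and so $h=0$. □

### Proof of Lemma 2.2.

A *product function* on a finite product set $B$ has the form $D(z)=\prod_uD_u(z_u)$. The *weight* $\operatorname{wt}(V)$ of a nonzero subspace $V\subseteq\mathbb C^B$ is the least number of nonzero entries of a nonzero vector in $V$.

**Lemma A.1.** *Let $W$ and $V,V_1,\dots,V_r\ne0$ be subspaces of $\mathbb C^B$.*

i. *If $\operatorname{wt}(V)>\dim W$, then $v\mapsto Dv \bmod W$ is injective on $V$ for a generic product function $D$.*

ii. *If every $V_j$ has weight at least $s>\sum_j\dim V_j$, then for generic product functions $D^1,\dots,D^r$ the sum $\sum_jD^jV_j$ is direct and has weight at least $s-\sum_j\dim V_j$.*

*Proof.* i. Choose an injective integer function $\omega(z)=\sum_u\omega_u(z_u)$, and put a basis of $W$ in echelon form for the order given by $\omega$. As $t\to0$, the space $t^\omega W$ tends to the coordinate subspace on the pivots. This subspace meets $V$ trivially. So $D=t^{-\omega}$ works for small $t$, and injectivity is a Zariski open condition.

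ii. Let $W$ be a coordinate subspace of dimension $s-\sum_j\dim V_j$. Applying part i repeatedly shows that $W+\sum_jD^jV_j$ is generically direct. There are finitely many such $W$. □

*Proof of Lemma 2.2.* **Choice of modes.** Call $w\in\mathcal N$ *type 1* if there is $Q\subseteq\mathcal N\setminus\{w\}$ such that $|Q|\ge d-2$, the set $Q\cup\{n\}$ is not a face, and $w$ has either no neighbor or at least two neighbors in $Q$. Call it *type 2* if $\{n,w,u\}$ is a face for every $u\in\mathcal N$. We claim that at least two modes have one of these types.

Call $w$ a *candidate* if $(\mathcal N\cup\{n\})\setminus\{w\}$ is not a face. If two modes of $\mathcal N$ are not candidates, all the others have type 2. Otherwise there are at least $d-1$ candidates. A candidate $w$ has type 1 unless it has exactly one neighbor $t$ in $\mathcal N$ and $(\mathcal N\cup\{n\})\setminus\{w,t\}$ is a face. In that event, every candidate outside $\{w,t\}$ has at least two neighbors in $\mathcal N$, and so has type 1. This proves the claim. Fix $w$ of either type.

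**Reduction.** For distinct $a,a',b\in[K]$, let $W$ be the span of the functions
$$\frac{x\cdot_w\mathcal G_{b'}}{\mathcal G_a},\qquad\frac{x\cdot_w\mathcal G_{b'}}{\mathcal G_{a'}},\qquad\frac{x\cdot_u\mathcal G_a}{\mathcal G_a}-\frac{x\cdot_u\mathcal G_{a'}}{\mathcal G_{a'}},$$
over all matrices $x$, all $b'\ne b$ and all $u\in\mathcal N\setminus\{w\}$. The space $W$ does not involve $\mathcal G_b$. We will show that, for generic $\Psi$ and all matrices $P,P'$,
$$\frac{P\cdot_w\mathcal G_b}{\mathcal G_a}-\frac{P'\cdot_w\mathcal G_b}{\mathcal G_{a'}}\in\Lambda+W\quad\Longrightarrow\quad P\cdot_w\mathcal G_b=0.\tag{6}$$

This suffices. Write $\alpha\otimes(y\cdot_w\mathcal G(\beta))$ in the form (5). Given $b$, choose $a\ne b$ with $\alpha_a\ne0$, and any third index $a'$. Divide by $\mathcal G$ and subtract slice $a'$ from slice $a$, which removes $\varphi$. The result is the premise of (6), with $P=\alpha_a\beta_by-x^{(n)}_{ab}I$. Hence $\beta_b\,y\cdot_w\mathcal G_b$ is a multiple of $\mathcal G_b$. Summing over $b$ gives the lemma.

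For $Q\subseteq\mathcal N$, let $B=\{2,\dots,K\}^Q$, and define the mixed difference
$$(\partial h)(z)=\sum_{S\subseteq Q}(-1)^{|S|}h(z^{S\to1}),\qquad z\in B.$$
It annihilates any function that omits a coordinate of $Q$. If every factor of a product function $D$ vanishes at $1$, then $\partial(Dh)=(Dh)|_B$. Injectivity is Zariski open in the factors of $D$, zeros included. So Lemma A.1(i) gives the following statement for subspaces $V',W'$ of functions on $[K]^Q$.

$(*)$ If every nonzero element of $V'$ has more than $\dim W'$ nonzero entries in $B$, then $v\mapsto\partial(Dv)\bmod\partial W'$ is injective on $V'$ for generic $D$.

We also use, for $K\ge3$ and $d\ge12$,
$$(K-1)^{d-4}\ge\tfrac49\,2^{d-6}K^2>(d+3)K^2+2K.\tag{7}$$

**Type 1.** Fix all coordinates outside $Q\cup\{n\}$. Then $\partial$ annihilates $\Lambda$, and $W$ restricts to a space of dimension at most $(d+1)K^2$. Both numerators in (6) lie in
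$$V=\operatorname{span}\{\mathcal G_b(z^{w\to j}):j\in[K]\}.$$

Generically, each nonzero element of $V$ has at least $(K-1)^{|Q|-2}$ nonzero entries in $B$. If $w$ has no neighbor in $Q$, this holds because $V$ is spanned by one nowhere-zero function. Otherwise, take two neighbors $t,t'\in Q$ and fix the other coordinates of $B$ in any way. It is enough that the $K\times(K-1)^2$ matrix $\mathcal G_b(j;z_t,z_{t'})$ have rank $K$. The model allows row $j$ to be multiplied by any product $p_j(z_t)q_j(z_{t'})$ with nonzero entries. Since $K\le(K-1)^2$, we may take these products near distinct unit vectors, which gives rank $K$.

The model also allows each slice to be multiplied by its own product function of $z_Q$. First rescale $\mathcal G_a$ and $\mathcal G_{a'}$ generically. By Lemma A.1(ii), the sum $V'=V/\mathcal G_a+V/\mathcal G_{a'}$ becomes direct on $B$, with weight at least $(K-1)^{|Q|-2}-2K$ there.

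Next rescale $\mathcal G_b$ by a generic $D$. This multiplies $V'$ by $D$ and leaves $W$ unchanged. By (7) and $(*)$, the premise of (6) now forces both numerators to vanish at the fixed coordinates.

These rescalings can be arbitrarily close to $1$. So the conclusion holds on a dense set of $\Psi$, and hence generically. There are finitely many choices of the fixed coordinates, which proves (6).

**Type 2.** Let $Q=\mathcal N\setminus\{w\}$ and fix the coordinates outside $\mathcal N\cup\{n\}$. Write $\mathcal G_{ai}$ for the function of $z_Q$ with $z_n=a$ and $z_w=i$. The model allows each $\mathcal G_{ai}$ to be multiplied by its own product function.

Fix $j$ and $i\ne i'$. In the premise of (6), subtract the values at $z_w=i'$ from those at $z_w=i$. After this subtraction, $\partial$ annihilates the contribution of $\Lambda$, because $\mathcal N\cup\{n\}$ is not a face. The terms involving $\mathcal G_{bj}$ are
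$$\mathcal G_{bj}\Big(\frac{P_{ij}}{\mathcal G_{ai}}-\frac{P_{i'j}}{\mathcal G_{ai'}}-\frac{P'_{ij}}{\mathcal G_{a'i}}+\frac{P'_{i'j}}{\mathcal G_{a'i'}}\Big).$$
The other terms lie in a space of dimension at most $4K^2+(d-1)K^2$ that does not involve $\mathcal G_{bj}$.

Rescale the four denominators generically. By Lemma A.1(ii), the four ratios become independent on $B$, and their span has weight at least $(K-1)^{d-1}-4$. Now rescale $\mathcal G_{bj}$ and apply (7) and $(*)$. This gives $P_{ij}=0$, for generic $\Psi$ as before. Since $i,j$ were arbitrary, $P=0$. □

### Proof of Lemma 2.3.

Throughout this proof $2\le d\le11$, and all table entries have modulus one. A nonempty open subset of this compact torus is Zariski dense, so it suffices to prove the lemma on such a subset.

Norms and inner products of functions use the uniform probability measure, so multiplication by $\mathcal G$ is an isometry. Let $\mathcal U$ be the set of shared modes in $\mathcal N\cup\{n\}$. Put
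$$F_u(x)=(x\cdot_u\mathcal G)/\mathcal G,\qquad|x|=\|x\|_F/\sqrt K.$$
Write $\mathcal G_a=D_a\,\mathcal G_0$, where $D_a$ depends only on $z_{\mathcal N}$, the factor $\mathcal G_0$ does not depend on $a$, and both have modulus one. Let $P_a$ be the orthogonal projection onto $D_a\Lambda$ among functions of $z_{\mathcal N}$. Properties (e) and (f) below do not depend on the choice of $\mathcal G_0$.

**Lemma A.2.** *For each small $\delta>0$ there are $C_\delta,K_\delta$, depending only on $\delta$, such that the following holds for $K\ge K_\delta$. There are subspaces $\mathcal V_u$ of codimension at most $C_\delta$ among zero-diagonal matrices, and a nonempty open set of unimodular $\Psi$, on which for all distinct $u,v\in\mathcal U$, $x\in\mathcal V_u$ and $y\in\mathcal V_v$:*

(a) *$|x|/2\le\|F_u(x)\|\le2|x|$ and $|\langle F_u(x),F_v(y)\rangle|\le\delta|x||y|$.*

(b) *$|\langle F_u(x),h\rangle|\le\delta|x|\|h\|$ if $h$ does not depend on $z_n$, or depends only on $z_f$ for a scope $f\ni n$.*

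(c) *If $u\ne n$, then $|\langle x\cdot_u\mathcal G,\alpha\otimes R\rangle|\le\delta|x|\|\alpha\otimes R\|$ for all $\alpha,R$.*

(d) *$\|\mathbf 1[z_{\mathcal N}=\zeta]F_u(x)\|\le\delta^2|x|/2$ for every $\zeta$.*

(e) *$|K^{-1}\sum_aD_a(\zeta)\overline{D_a(\zeta')}|\le\delta^2/2$ for $\zeta\ne\zeta'$.*

(f) *If $\mu$ is a probability vector with all $\mu_a\le1/2$, then $\sum_a\mu_aP_a$ has at most $C_\delta K^{m-1}$ eigenvalues above $3/4$.*

*Proof.* We find one point where all bounds hold with room to spare. Continuity and compactness then give an open set.

Form a graph $\Gamma$ from all neighboring pairs within $\mathcal N\cup\{n\}$. For each $w\in\mathcal N$ with a neighbor outside this set, add one such edge. Then $\Gamma$ has at most $23$ vertices, and each $u\in\mathcal U$ has at least two neighbors in $\Gamma$. Moreover, no scope $f\ni n$ contains both $u\in\mathcal U$ and all its $\Gamma$-neighbors.

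Take $\mathcal G=\prod_{uv\in\Gamma}\psi_{uv}(z_u,z_v)$, with independent uniform phases as entries. This is a core of the form (2), with $D_a=\prod_{w\in\mathcal N}\psi_{nw}(a,z_w)$. Put $\varepsilon=K^{-1/3}$.

With probability tending to one, every $\psi_{uv}$ has norm at most $c\sqrt K$. By Hoeffding's inequality and a union bound, we may also assume that distinct rows, and distinct columns, of each $\psi_{uv}$ have normalized inner product at most $\varepsilon$ in modulus. The same argument bounds the averages in (e) by $\varepsilon$.

**Two averages.** For an edge $uv$ with $u\in\mathcal U$, let $g_\xi$ be the $K\times K$ slice in $(z_u,z_v)$ when the other coordinates equal $\xi$. With probability tending to one,
$$\|K^{-1}\mathbb E_\xi\,g_\xi g_\xi^*-I\|\le\varepsilon,\tag{8}$$
and, if also $v\in\mathcal U$,
$$\|\mathbb E_\xi\,g_\xi\otimes\bar g_\xi-\operatorname{vec}(I)\operatorname{vec}(I)^\top\|\le\varepsilon K.\tag{9}$$

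To see this, condition on $\psi_{uv}$. Only the coordinates in $\Gamma$ matter. Split their values into at most $K^{21}$ lines $\{\xi+k\mathbf 1\bmod K:k\in[K]\}$. Up to scalar phases, the slices along a line are $\Delta_k\psi_{uv}\Delta_k'$, with $\Delta_k,\Delta'_k$ diagonal and unitary.

Because $u$ has a second neighbor, the $\Delta_k$ have independent uniform diagonal entries. If $v\in\mathcal U$, so do the $\Delta'_k$, independently of the $\Delta_k$. The summands in (8) and (9) are therefore independent along a line and have the stated means. Their norms are $O(1)$ and $O(K)$ respectively. Matrix Hoeffding and a union bound over lines prove both inequalities.

**Averaging one coordinate.** Let $\mathbb E_s$ average over $z_s$. On $\{z_u=i\}$ we have
$$F_u(x)=\sum_{j\ne i}x_{ij}\rho_{ij},\qquad\rho_{ij}=\prod_{t:\,ut\in\Gamma}\psi_{ut}(j,z_t)\overline{\psi_{ut}(i,z_t)}.$$
For any $\Gamma$-neighbor $t$ of $u$ and any vector $\lambda$,
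$$\mathbb E_t\Big|\sum_j\lambda_j\psi_{ut}(j,z_t)\Big|^2\le c^2\sum_j|\lambda_j|^2.\tag{10}$$
If $s$ is a $\Gamma$-neighbor of $u$, then $\mathbb E_s$ replaces the $s$-factor of $\rho_{ij}$ by a constant of modulus at most $\varepsilon$. Applying (10) at a second neighbor gives
$$\|\mathbb E_sF_u(x)\|\le c\,\varepsilon|x|.\tag{11}$$

For $s=u$ we have $\mathbb E_uF_u(x)=K^{-1}\sum_{i\ne j}x_{ij}\rho_{ij}$. Let $M_u$ be the Gram matrix of the $\rho_{ij}$ with $i\ne j$. Its diagonal entries equal one. Each off-diagonal entry is a product of at least two independent averages of $K$ independent uniform phases, so it has second moment at most $K^{-2}$.

By Markov's inequality, with probability at least $0.88$ we have $\|M_u-I\|_F^2\le100K^2$ for all $u\in\mathcal U$. Then $M_u-I$ has at most $100\delta^{-8}$ eigenvalues above $\delta^4K$. Removing those directions defines $\mathcal V_u$, on which
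$$\|\mathbb E_uF_u(x)\|^2\le(K^{-1}+\delta^4)|x|^2.\tag{12}$$
For large $K$, fix a realization satisfying all the events above.

**Property (a).** By (8), $\|F_u(x)\|^2$ lies within a factor $1\pm\varepsilon$ of $|x|^2$. If $uv\notin\Gamma$, then $F_v(y)$ does not depend on $z_u$, and (12) bounds the inner product. If $uv\in\Gamma$, the inner product is
$$K^{-2}\sum_{i,i',j,j'}x_{ii'}\bar y_{jj'}\,\mathbb E_\xi\,g_\xi(i',j)\overline{g_\xi(i,j')}.$$
Since $x$ has zero trace, (9) bounds it by $\varepsilon|x||y|$.

**Property (b).** The function $h$ omits $z_u$ or the coordinate of a $\Gamma$-neighbor of $u$. Apply (12) or (11).

**Property (c).** Use the edge $nu$. For Euclidean unit vectors $p,q$, (9) gives $\mathbb E_\xi|p^\top g_\xi q|^2\le1+\varepsilon K$. Take $p$ proportional to $\bar\alpha$ and sum over the rows of $x$. The projection of $x\cdot_u\mathcal G$ onto the tensors $\alpha\otimes R$ then has squared norm at most $(K^{-1}+\varepsilon)|x|^2$.

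**Property (d).** The squared norm is $O(K^{1-d})|x|^2$. For $u=n$ this follows from Cauchy–Schwarz, and for $u\ne n$ from (10) with $t=n$.

**Property (f).** Let $\sigma$ range over the sets $f\setminus\{n\}$ with $f\ni n$. These are at most $2^{11}$ pairwise incomparable proper subsets of $\mathcal N$. Let $\pi_{aw}$ project onto row $a$ of $\psi_{nw}$, and put
$$P_{a\sigma}=I_\sigma\otimes\bigotimes_{w\in\mathcal N\setminus\sigma}\pi_{aw},\qquad Q_\sigma=\sum_a\mu_aP_{a\sigma}.$$
For fixed $a$, the projections $P_{a\sigma}$ commute and their ranges span $D_a\Lambda$. Hence $\sum_a\mu_aP_a\preceq\sum_\sigma Q_\sigma$.

Apart from its identity factor, $Q_\sigma$ is a $\mu$-mixture of projections onto unit vectors with pairwise inner products at most $\varepsilon$. Its weighted Gram matrix shows that $\|Q_\sigma\|\le1/2+\varepsilon$. For $\sigma\ne\sigma'$,
$$\operatorname{tr}(Q_\sigma Q_{\sigma'})\le K^{|\sigma\cap\sigma'|}\le K^{m-1}.$$

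The nonzero eigenvalues of $\sum_\sigma Q_\sigma$ are those of the block matrix $(Q_\sigma^{1/2}Q_{\sigma'}^{1/2})_{\sigma,\sigma'}$. Its off-diagonal part has squared Frobenius norm at most $4^{11}K^{m-1}$, and so has at most $25\cdot4^{11}K^{m-1}$ eigenvalues above $1/5$. By Weyl's inequality, all but this many eigenvalues of $\sum_\sigma Q_\sigma$ are at most $0.7+\varepsilon$. □

*Proof of Lemma 2.3.* Take $\Psi$ from Lemma A.2, where $\delta$ is a small absolute constant and $K$ is large in terms of $\delta$. Constants in $O(\cdot)$ below are absolute and independent of $\delta$.

In (5), the terms of private modes and the diagonal parts of the $x^{(u)}$ can be absorbed into $\ell$. An element of $\Lambda$ can also be moved between $\ell$ and $\varphi$. So $\alpha\otimes R\in T$ gives
$$\frac{\alpha\otimes R}{\mathcal G}=\varphi+\ell+\sum_{u\in\mathcal U}F_u(x^{(u)}),\qquad\sum_{a\ge2}\ell_a=0,\tag{13}$$
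with zero-diagonal $x^{(u)}$. Here the slices are labeled so that $|\alpha_1|\ge|\alpha_2|\ge\cdots$. Since $\alpha$ is mixed, $\alpha_2\ne0$. We will impose linear conditions on the solutions $(R,\varphi,\ell,x)$ of (13).

**Balancing $\alpha$.** Multiply slice $1$ of (13) by $\tau=\alpha_2/\alpha_1$. Let $\tilde\alpha$, $\tilde\ell$ and $\tilde x^{(n)}$ be obtained by multiplying the first entry, slice and row by $\tau$. Keep $\tilde x^{(u)}=x^{(u)}$ for $u\ne n$. Rescale $\alpha$ so that $\mu_a=|\tilde\alpha_a|^2/K$ sums to one. The two largest $\mu_a$ are equal, so all are at most $1/2$.

**Removing a few fibers.** Let
$$\mathcal Z=\Big\{\zeta:\Big|K^{-1}\sum_a\tilde\alpha_a\overline{D_a(\zeta)}\Big|>\delta\Big\}.$$
By (e), the Gram matrix of the unit vectors $(D_a(\zeta)/\sqrt K)_a$, for $\zeta\in\mathcal Z$, has norm at most $1+|\mathcal Z|\delta^2/2$. This norm is at least $|\mathcal Z|\delta^2$, so $|\mathcal Z|\le2/\delta^2$.

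Put $\chi=\mathbf 1[z_{\mathcal N}\notin\mathcal Z]$ and $Z=(\tilde\alpha\otimes\chi R)/\mathcal G$. Then
$$Z=\chi\varphi+\tilde\ell+\sum_uF_u(\tilde x^{(u)})+\eta,\tag{14}$$
where
$$\eta=-(1-\tau)\chi\,\mathbf 1[z_n=1]\Big(\varphi+\sum_{u\ne n}F_u(\tilde x^{(u)})\Big)-(1-\chi)\Big(\tilde\ell+\sum_uF_u(\tilde x^{(u)})\Big).$$

**The linear conditions.** On functions with slices in $\Lambda$, define $J\tilde\ell=K^{-1}\sum_a\overline{\tilde\alpha_a}D_a\tilde\ell_a$. Then $JJ^*=\sum_a\mu_aP_a$ and $|\langle Z,\tilde\ell\rangle|\le\|Z\|\|J\tilde\ell\|$. Impose the following conditions:

- $\chi R$ is orthogonal to $\mathcal S$.
- $\tilde x^{(u)}\in\mathcal V_u$ for every $u\in\mathcal U$.
- $\tilde\ell$ is orthogonal to the right singular vectors of $J$ with singular value above $\sqrt3/2$.

By Lemma A.2 these are at most $K+CK^{m-1}$ conditions, with $C=13C_\delta$.

**The remaining solutions.** Put $M=\|Z\|+\|\chi\varphi\|+\|\tilde\ell\|$ and $s=\sum_u|\tilde x^{(u)}|$. We first check that $\|\eta\|=O(\delta)(M+s)$.

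The slice $z_n=1$ carries norm $K^{-1/2}\|\chi\varphi\|$ of $\chi\varphi$. By (c) with $\alpha=e_1$, it carries norm at most $\delta|\tilde x^{(u)}|$ of $F_u(\tilde x^{(u)})$ for $u\ne n$. Property (d) and the bound on $|\mathcal Z|$ control $(1-\chi)F_u(\tilde x^{(u)})$.

It remains to bound $(1-\chi)\tilde\ell$. The space $\Lambda$ is invariant under relabeling each coordinate, so its orthogonal projection has constant diagonal $\dim\Lambda/K^d$. Each summand of $\Lambda$ omits a coordinate, so this diagonal is at most $d/K$. Hence
$$\|(1-\chi)\tilde\ell\|^2\le|\mathcal Z|\,(d/K)\,\|\tilde\ell\|^2\le\delta^2\|\tilde\ell\|^2.$$

Now pair (14) with $F_u(\tilde x^{(u)})$. Its inner product with $Z$ is zero for $u=n$, by the first condition, and is bounded by (c) otherwise. Property (b) applies to $\chi\varphi$. It also applies to each of the at most $2^{12}$ orthogonal ANOVA components of $\tilde\ell$, since each depends only on the coordinates in a scope containing $n$. With (a), we obtain
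$$|\tilde x^{(u)}|^2/4\le O(\delta)\,|\tilde x^{(u)}|\,(M+s).$$
For small $\delta$ this gives $s=O(\delta)M$, and so
$$\|Z-\chi\varphi-\tilde\ell\|=O(\delta)M.\tag{15}$$

On the other hand,
$$|\langle Z,\chi\varphi\rangle|\le\delta\|Z\|\|\chi\varphi\|,\qquad|\langle\chi\varphi,\tilde\ell\rangle|\le K^{-1/2}\|\chi\varphi\|\|\tilde\ell\|,\qquad|\langle Z,\tilde\ell\rangle|\le\tfrac{\sqrt3}2\|Z\|\|\tilde\ell\|.$$
These follow from the definition of $\mathcal Z$, the normalization in (13), and the third condition, respectively. For small $\delta$ they give
$$\|Z-\chi\varphi-\tilde\ell\|^2\ge\big(1-\tfrac{\sqrt3}2-2\delta\big)\frac{M^2}3\ge\frac{M^2}{30}.$$
Comparing with (15), a sufficiently small absolute $\delta$ forces $M=0$, and then $s=0$.

Since $\tau\ne0$, both $\ell$ and all $x^{(u)}$ vanish. Equation (13) becomes $\alpha_aR=\varphi\,\mathcal G_0D_a$. Wherever $R\ne0$, the vector $\alpha$ is therefore proportional to $(D_a(z_{\mathcal N}))_a$. By (e), this happens for at most one value of $z_{\mathcal N}$. □

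### Proof of Theorem 2.4.

*Proof.* i. Let $\Psi$ be generic and suppose $A^{(n)}$ is not identified. Take $\alpha$, $\beta$ and $R_h$ from Lemma 2.1.

If $d\ge12$, let $w,w'$ be the two modes from Lemma 2.2. Then $R_h\in\mathcal S$ for every $h=h_1(z_w)+h_2(z_{w'})$. These functions form a space of dimension $2K-1>K\ge\dim\mathcal S$. This contradicts injectivity.

If $d\le11$, choose $K_0\ge K_1$ so that $\max(K^m,2K-1)\ge K+CK^{m-1}+2$ for all $K\ge K_0$ and $1\le m\le10$. By (4) and Lemma 2.3, there is a two-dimensional space of $h$ for which $R_h$ is supported on one set $\{z_{\mathcal N}=\zeta\}$. This contradicts Lemma 2.1(iii).

ii. Let $f$ be the only scope containing $n$, and put $U=(1-s)I+s\mathbf 1\mathbf 1^\top/K$. Replace $A^{(n)}$ by $A^{(n)}U$ and $\Psi^f$ by $U^{-1}\cdot_n\Psi^f$. For small $s>0$ these are valid parameters and give the same tensor. Since $A^{(n)}$ has rank $K$, the matrix $A^{(n)}U$ is not a column permutation of it. □

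### Proof of Corollary 3.2.

*Proof.* The proof of Theorem 2.4(i) does not use nonnegativity of the factor matrices, and it uses their column sums only in mode $n$. We may therefore change bases freely in private modes.

For each private mode $u\in f$, replace $\Psi^f$ by $B_u\cdot_u\Psi^f$ and $A^{(u)}$ by $A^{(u)}B_u^{-1}$. The resulting tables are Zariski dense as the anchored tables and the $B_u$ vary, because a generic matrix has an invertible first block. So for a.e. anchored $\Psi$, some positive invertible $B_u$ give positive tables that are generic in the sense required by Theorem 2.4. A similar change makes any competitor's tables positive. Hence the factor matrices of all shared modes are identified.

Apply their left inverses to $\widehat{\mathcal X}$, and sum over all private modes except one, say $n\in f$. After normalization, the mode-$n$ fibers are the columns of $A^{(n)}[I_K\mid W_0]$, where $[I_K\mid W_0]$ is the column-normalized table $\Psi^f$. The columns of $A^{(n)}$ are the vertices of the convex hull of these fibers. The same description holds for the competitor, so $A^{(n)}$ is identified. □

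### Proof of Theorem 3.3.

*Proof.* The hypothesis forces $N\ge7$. Let $\mathcal F$ consist of all pairs, and treat $\theta$ as an additional complex parameter with $\mathcal H(\theta)$ nowhere zero. The tangent space (3) gains the $p$ directions $(\partial_{\theta_i}\mathcal H/\mathcal H)\,\mathcal G$. Lemma 2.1 holds for the enlarged space with the same proof.

Fix any $n$ and $w\ne n$. Run the type 1 argument of Lemma 2.2 with $Q=[N]\setminus\{n,w\}$. The mode $w$ has at least two neighbors in $Q$. In that case the argument uses only that $\mathcal G$ is nowhere zero and can be multiplied by pairwise tables.

The new directions add $p$ functions to $W$, namely the differences between slices $a$ and $a'$ of $\partial_{\theta_i}\mathcal H/\mathcal H$. These do not change when the pairwise tables are rescaled. The restricted space $W$ thus has dimension at most $NK^2+p$, while $V'$ has weight at least
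$$(K-1)^{N-4}-2K>NK^2+p.$$
So $(*)$ applies, and the conclusion of Lemma 2.2 holds for every $w\ne n$. The first case in the proof of Theorem 2.4(i) now identifies every factor matrix, and hence the core. □
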